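# Minimax Error Analysis for Telescoping Density-Ratio Estimation with a Mixing Chain

Claude

*Autonomous unpublished manuscript*

**Abstract**

A telescoping density-ratio estimator joins two distributions by a chain of $K$ links, estimates each link from its two adjacent samples, and adds the results. Zheng et al. (2026) showed that lengthening a chain of mixtures improves a limiting error bound. We determine the finite-sample price, optimizing over all rules for estimating the links.

Let the log-ratio be a bounded univariate ReLU network with $V$ breakpoints, so that a single-ratio estimator attains squared error $V\log(n/V)/n$. Let the mixing weights be equally spaced. With $n$ fresh observations from each distribution in the chain, and densities bounded above and below, the minimax squared error of telescoping estimators has order $\min\{K^2V\log(n/V)/n,\ \sqrt{V/(nK)}\}$, for $K$ up to nearly $n/V$.

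When the chain recycles one data set, as in Zheng et al., the order is $KV\log(n/V)/n$, for $K$ up to a small power of $n/V$ and distributions that may have atoms. In that setting, for any mixing weights, one well-chosen link is as good as the whole chain. This lower bound extends to Lebesgue densities for continuous or finite-precision rules, and it fails for unrestricted rules on atomless data. For fresh samples, we also obtain exact rates in sparse high-dimensional models, for both the mixing chain and the convolution chain.

**Keywords:** Density-ratio estimation; Telescoping estimator; Minimax lower bound; ReLU networks; Information inequality.

## 1. Introduction

We study how accurately a density ratio can be estimated by telescoping. Let $Q$ and $P$ be mutually absolutely continuous distributions, and let $D^*=\log(dQ/dP)$. For a chain $Q=Q_0,Q_1,\dots,Q_K=P$,
$$D^*=\sum_{k=0}^{K-1}\log\frac{dQ_k}{dQ_{k+1}}.$$
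Rhodes et al. (2020) proposed estimating each term, or link, and adding the estimates. Their motivation was that neighboring distributions are easier to compare than distant ones.

Convergence rates for single-ratio estimators are available in many settings (Nguyen et al., 2010; Xu et al., 2025; Holzmann and Meister, 2026). Less is known about telescoping. Zheng et al. (2026) studied the mixing chain $Q_k=(1-\alpha_k)Q+\alpha_kP$, with a separate ReLU network fitted to each link by minimizing a Bregman divergence. Their Proposition 18 fixes $K$ and lets the sample size $n$ grow. It gives an error bound smaller than the single-ratio bound by the factor $1-\alpha_{K-1}$, which equals $1/K$ for equally spaced weights.

That result leaves open the effect of $K$ in finite samples. Applying their Corollary 7 to each link and using the triangle inequality multiplies the stochastic part of the squared error by $K^2$. This could be very wasteful. Adjacent links share a sample, so their errors can cancel, and for quotients of histograms they cancel exactly. Lower bounds for individual links therefore say nothing about the sum.

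In this work, we prove lower bounds that allow for every such cancellation. Our contributions are as follows:

1. We prove a Cramér–Rao type inequality for sums of functions of adjacent independent samples (Theorem 2).
2. For univariate ReLU targets, densities bounded above and below, and an equally spaced chain of independent samples, we find the minimax risk of telescoping estimators up to constants, for $K$ up to nearly $n/V$ (Theorem 3). The factor $K^2$ is unavoidable until the risk reaches that of a histogram.
3. For the recycled chain of Zheng et al., we find the effective sample size of every schedule whose length is at most a small power of $n/V$ (Theorem 4). It is $n/K$ for equal spacing. This result allows atoms, and Proposition 5 treats Lebesgue densities.
4. For smooth sparse targets in sufficiently high dimension and independent samples, we show that the factor $K^2$ persists until the risk is of constant order. This also holds for the convolution chain of Rhodes et al. (Theorem 6).

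Section 2 defines the estimators. Section 3 contains the main results and Section 4 the extensions. Section 5 discusses related work, and Section 6 concludes. Proofs are in the appendices.

**Notation.** We write $\|f\|_P^2=\int f^2\,dP$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Telescoping density-ratio estimation with a mixing chain

Fix a schedule $0=\alpha_0<\dots<\alpha_K=1$, and call it *uniform* if $\alpha_k=k/K$. We observe samples $S_k=\{Z_{k,i}\}_{i=1}^n$ from $Q_k=(1-\alpha_k)Q+\alpha_kP$, generated in one of two ways.

- **Independent chain.** All $n(K+1)$ observations are independent.
- **Recycled chain.** We draw $Z_{q,i}\sim Q$, $Z_{p,i}\sim P$ and switches $\xi_{k,i}\sim\mathrm{Bernoulli}(\alpha_k)$, all independently, and set $Z_{k,i}=(1-\xi_{k,i})Z_{q,i}+\xi_{k,i}Z_{p,i}$. This is construction (18) of Zheng et al. (2026), with switches independent across $k$.

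**Definition 1 (Telescoping estimator)** *A telescoping estimator has the form*
$$\widehat D(z)=\sum_{k=0}^{K-1}A_k(S_k,S_{k+1};z),$$
*where each $A_k$ is measurable, bounded, and invariant under reordering either sample. The $A_k$ may depend on $n$, the schedule, the model, and a common random seed independent of the samples.*

The bounds on the $A_k$ may be arbitrarily large, and $A_k$ need not be close to the $k$th link. The definition covers estimator (20) of Zheng et al. with any Bregman divergence, architecture, clipping level and penalty. It excludes estimators that train shared parameters on several links. The case $K=1$ is single-ratio estimation.

For a set $\mathcal P$ of pairs $(P,Q)$, let $\mathcal R_{\rm ind}(\mathcal P)$ and $\mathcal R_{\rm rec}(\mathcal P)$ denote
$$\inf_{\widehat D\ \text{telescoping}}\ \sup_{(P,Q)\in\mathcal P}E\|\widehat D-D^*\|_P^2$$
for the two chains. The schedule will enter through
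$$\delta_k=\alpha_{k+1}-\alpha_k,\qquad \theta_k=\alpha_k(1-\alpha_{k+1})+\alpha_{k+1}(1-\alpha_k),$$
$$\delta=\max_k\delta_k,\qquad \gamma=\max_k\delta_k^2/\theta_k.$$
Here $\theta_k$ is the probability that $\xi_{k,i}\ne\xi_{k+1,i}$. Since $\delta_k\le\theta_k\le1$, we have $K^{-2}\le\delta^2\le\gamma\le\delta$. For the uniform schedule, $\delta=\gamma=1/K$.

Let $\mathcal G_V$ be the class of continuous piecewise linear functions from $[0,1]$ to $[-1,1]$ with at most $V$ breakpoints. Each is a ReLU network with $V+1$ hidden units. Let $\mathcal P_V$ contain all pairs with $D^*\in\mathcal G_V$. Let $\mathcal P_V^\circ\subset\mathcal P_V$ contain those whose Lebesgue densities take values in $[1/2,2]$.

Pairs in $\mathcal P_V^\circ$ satisfy the density conditions of Proposition 18 of Zheng et al. On $\mathcal P_V$, our loss is within a factor $e$ of their loss $\|\cdot\|_{\max}^2$. Throughout, $V\ge8$ and $n\ge2V$ whenever $V$ appears.

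## 3. Main theoretical results

### 3.1 A general information inequality

Let $\nu_{t,j}$, for $t\in[0,1]$ and $0\le j\le K$, be positive probability densities on a common measure space. Assume that each map $t\mapsto\nu_{t,j}$ is continuously differentiable in $L^1$. Take $S_0,\dots,S_K$ independent. Write $E_t$ when $S_j\sim\nu_{t,j}$ for every $j$, and $E_*$ when $S_j\sim\nu_{\alpha_j,j}$ for every $j$.

**Theorem 2** *Suppose that $\int(\partial_t\nu_{t,j})^2/\nu_{t,j}\le I$ for all $t$ and $j$, and that $\int\nu_{\alpha_k,k}^2/\nu_{t,k}\le1+\chi$ whenever $\alpha_k\le t\le\alpha_{k+1}$. Then every statistic $T=\sum_{k<K}T_k(S_k,S_{k+1})$ with bounded summands satisfies*
$$(E_*T-E_0T)^2\le I(K+\chi)\int_0^1\operatorname{Var}_t(T)\,dt.$$

In our applications, $P$ and $Q$ agree in some feature under $E_t$, and $t$ labels its common value. Under $E_*$ they differ in that feature. The end samples may reveal the difference clearly. Even so, unless a single link detects it, a telescoping statistic can respond to the difference only by fluctuating when it is absent. When there are many candidate features, these fluctuations add up.

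### 3.2 Exact rates for the independent chain

**Theorem 3** *(a) For every $K$ and every schedule,*
$$c\min\left\{\frac{V\log(n/V)}{n\delta^2},\sqrt{\frac V{nK}}\right\}\le\mathcal R_{\rm ind}(\mathcal P_V^\circ)\le\mathcal R_{\rm ind}(\mathcal P_V)\le C\,\frac{V\log(n/V)}{n\delta^2}.$$
*(b) For the uniform schedule with $K\le c(n/V)/\log^8(n/V)$,*
$$\mathcal R_{\rm ind}(\mathcal P_V^\circ)\asymp\min\left\{\frac{K^2V\log(n/V)}{n},\ \sqrt{\frac V{nK}}\right\}.$$

For $K=1$, part (a) gives the single-ratio rate $V\log(n/V)/n$. Up to $K\approx(n/V)^{1/5}$, the best telescoping estimator is worse by the full factor $K^2$, although it receives more data.

In terms of the total sample size $n_{\rm tot}=n(K+1)$, the rate in (b) is, up to a logarithm,
$$\min\left\{K^3V/n_{\rm tot},\ \sqrt{V/n_{\rm tot}}\right\}.$$
The second term is the rate of a fixed histogram. Networks improve on such linear methods by adapting to the locations of the breakpoints (Hayakawa and Suzuki, 2020). A long chain removes this advantage, however the links are fitted.

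### 3.3 Exact rates for the recycled chain

**Theorem 4** *If $n\ge CV$ and $K\le(n/V)^c$, then for every schedule,*
$$\mathcal R_{\rm rec}(\mathcal P_V)\asymp\frac{V\log(n/V)}{n\gamma}.$$
*The upper bound is attained with only one nonzero $A_k$. For the uniform schedule, the rate is $KV\log(n/V)/n$.*

Thus the effective sample size is $n\gamma$, that of the most informative link. The other links cannot improve the order of the risk.

Theorem 2 does not apply here, because all the samples are dependent. Conditioning on the original data makes them independent, but it also makes the two end samples deterministic. Instead, we show that an estimator that is nearly zero wherever $P$ and $Q$ agree must telescope almost exactly. We then transfer this property between data sets, changing one observation at a time.

## 4. Some theoretical extensions

### 4.1 Extension to recycled chains with Lebesgue densities

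The lower bound in Theorem 4 uses distributions with atoms. Call a telescoping estimator *stable* if there is a fixed set of $n$ points in $(0,1)$ such that each $A_k$ is continuous at every argument whose coordinates all lie in that set.

Continuous rules are stable. So is any rule whose inputs are first rounded to a grid with at least $n$ cells. This includes exact Bregman minimization on rounded data.

**Proposition 5** *Consider the recycled chain.*

*(a) Under the conditions of Theorem 4, every stable telescoping estimator has worst-case risk at least $cV\log(n/V)/(n\gamma)$ over the pairs in $\mathcal P_V$ that have Lebesgue densities.*

*(b) For the uniform schedule and every $K$, some telescoping estimator has risk at most $CV\log(n/V)/n$ at all atomless pairs in $\mathcal P_V$.*

Part (b) shows that some restriction is needed in (a). Its estimator checks which observations occur in both samples of a link. This reveals a noisy version of their original labels.

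### 4.2 Extension to smooth ratios and the convolution chain

We next consider two models in which the ratio is smooth and depends on one unknown coordinate.

- **Model (M).** The pairs have Lebesgue densities on $[0,1]^d$, and $D^*(z)=\log\{1+a(2z_j-1)\}$ for some $j\le d$ and $a\in[0,1/2]$. We use the mixing chain.
- **Model (C).** The pairs are centered Gaussians on $\mathbb R^d$ with diagonal covariances. The variances lie in $[1,2]$ and differ in at most one coordinate. We use the convolution chain, in which $Q_k$ is the law of $\sqrt{1-\alpha_k}\,Z_q+\sqrt{\alpha_k}\,Z_p$ for independent $Z_q\sim Q$ and $Z_p\sim P$.

**Theorem 6** *Suppose that $d\ge\max\{2,n,K^4\}$. In either model, for every schedule,*
$$\mathcal R_{\rm ind}\asymp\min\left\{1,\frac{\log d}{n\delta^2}\right\}.$$

For example, take $d=n^2$ and the uniform schedule with $K=\lfloor\sqrt n\rfloor$. A single ratio can be estimated with risk $O(\log n/n)$, but no telescoping estimator is uniformly consistent.

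## 5. Related work: comparison with existing analyses of chains

The closest result is Proposition 18 of Zheng et al. (2026), and our bounds are consistent with it. It measures the truncation error left as $n\to\infty$, whereas we measure the stochastic error at finite $n$. With equal spacing, the factor $1/K$ gained in their bound costs a factor $K$ in the squared risk of Theorem 4. The schedule $1-\alpha_k=2^{-k}$ for $k<K$ has $\gamma\ge1/2$ and avoids this cost, while making their factor exponentially small.

Srivastava et al. (2023) pointed out that links are evaluated away from their training distributions. That effect plays no role in Theorems 3 and 4, where all the $Q_k$ are within a constant factor of one another. Chen et al. (2026) note qualitatively that longer chains add fitted terms and make adjacent classes harder to distinguish. Chehab et al. (2023) and Micaletto (2026) analyze chains for normalizing constants, where the ratio is known up to a scalar. We know of no earlier minimax rates for telescoping estimation of an unknown function that are sharp in the chain length.

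Several ingredients have precedents. Our use of Theorem 2 is in the spirit of Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023). Szabó and van Zanten (2019) found a related failure of local tuning for particular distributed Bayesian methods. Our upper bounds use unbiased losses built from two mixtures (Lu et al., 2019) and offset symmetrization (Liang et al., 2015). They also use unbiased estimation of polynomial approximations, as in Wu and Yang (2016).

## 6. Conclusions

In the models studied here, separately fitted links cannot pool weak evidence about where two distributions differ. We have determined the resulting loss up to constants, in the stated ranges of $K$. The results give a statistical reason to share parameters along the chain, as Rhodes et al. (2020) and Choi et al. (2022) do.

The results have limitations. We have not optimized the exponent $c$ in Theorem 4 or determined the risk of longer recycled chains. The densities in Proposition 5(a) are not uniformly bounded, and that proposition does not cover exact empirical minimization on unrounded data. Finally, our lower bounds use sparsity, and we make no claim for a full Hölder ball in fixed dimension.

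## Appendix A. Proofs and technical details

The lower bounds hold for the Bayes risk under a fixed prior. We may therefore condition on the seed and treat the $A_k$ as deterministic.

### A.1 Proof of Theorem 2

Let $h(t)$ be the expectation of $T$ when the $S_j\sim\nu_{\min(\alpha_j,t),j}$ are independent. Then $h$ is continuous and piecewise $C^1$, with $h(0)=E_0T$ and $h(1)=E_*T$.

Fix $t\in(\alpha_k,\alpha_{k+1})$, and put
$$\zeta_j=\frac{\partial_t\nu_{t,j}}{\nu_{t,j}}(S_j),\qquad L=\frac{\nu_{\alpha_k,k}}{\nu_{t,k}}(S_k).$$
Differentiating each summand gives
$$h'(t)=E_t[T_kL\zeta_{k+1}]+\sum_{j=k+1}^{K-1}E_t[T_j(\zeta_j+\zeta_{j+1})].$$

Define $W=L\zeta_{k+1}+\sum_{j=k+2}^K\zeta_j$. Since $E_t\zeta_j=0$ and $E_tL=1$, independence gives
$$E_t[W\mid S_j,S_{j+1}]=\begin{cases}0,&j<k,\\ L\zeta_{k+1},&j=k,\\ \zeta_j+\zeta_{j+1},&j>k.\end{cases}$$
Hence $h'(t)=E_t[TW]$. Moreover, $E_tW=0$ and $E_tW^2\le(1+\chi)I+(K-1)I$. Thus $h'(t)^2\le I(K+\chi)\operatorname{Var}_t(T)$. The result follows from $(h(1)-h(0))^2\le\int_0^1h'(t)^2\,dt$. ∎

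We record a consequence. Let $\pi_0$ be the equal mixture of a point mass at $0$ and the uniform law on $[0,1]$. By Theorem 2 and the Cauchy–Schwarz inequality, $(E_*T)^2\le2\{1+I(K+\chi)\}\int E_tT^2\,\pi_0(dt)$. So for every real $\kappa$,
$$\kappa^2\le2E_*(T-\kappa)^2+4\{1+I(K+\chi)\}\int E_tT^2\,\pi_0(dt).\tag{1}$$

### A.2 A sparse prior and a single-link estimator

All the lower bounds use the following prior. Divide $m=Jr$ locations into $J$ groups of size $r$. Independently in each group, with probability $1/2$ make one uniformly chosen location *active*, and otherwise make none active. Give the inactive locations independent *levels* with law $\pi$.

Fix a location $j$, and let $\omega$ denote the states of the others. The law of $\omega$ given that $j$ is active equals its law given that the group of $j$ has no active location. Write $E_\omega$ for this law. Every nonnegative loss $L_j$ then satisfies
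$$EL_j\ge\frac1{2r}E_\omega\big[E(L_j\mid\omega,\ j\text{ active})+r\,E(L_j\mid\omega,\ j\text{ inactive})\big].\tag{2}$$

Most of the upper bounds come from the next lemma.

**Lemma 7** *Let $\mathcal F$ be a sup-norm separable class of functions with values in $[-1,1]$. Suppose that, for every finitely supported probability measure $\mu$, it has an $L^1(\mu)$ cover of radius $\epsilon$ and size at most $\mathcal N$. Then there is a single-link estimator whose risk, whenever $D^*\in\mathcal F$, is at most $C(\epsilon+n^{-1}\log\mathcal N)/\Gamma$. Here $\Gamma=\delta^2$ for the independent chain and $\Gamma=\gamma$ for the recycled chain.*

**Proof** Choose $k$ attaining the maximum that defines $\Gamma$, and note that $\Gamma\le\delta_k$. For $f\in\mathcal F$, set
$$a_f=e^{2f}-e^{2D^*},\qquad b_f=-2(e^f-e^{D^*}),\qquad w_f=\alpha_kb_f-(1-\alpha_k)a_f,$$
$$g_f(z,z')=a_f(z)+b_f(z)+\{w_f(z)-w_f(z')\}/\delta_k.$$
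The pairs $X_i=(Z_{k,i},Z_{k+1,i})$ are i.i.d. Since $Q_k-Q_{k+1}=\delta_k(Q-P)$,
$$Eg_f(X_1)=\int a_f\,dP+\int b_f\,dQ=\|e^f-e^{D^*}\|_P^2\ge e^{-2}\|f-D^*\|_P^2.$$

The functions $a_f,b_f,w_f$ are bounded in absolute value by $C|f-D^*|$, and $Q\le eP$. In the recycled chain, the two entries of $X_1$ coincide unless their switches differ, which has probability $\theta_k$. So for both chains, with $B=C/\Gamma$,
$$|g_f|\le B,\qquad Eg_f^2\le B\,Eg_f.$$
Also $|g_f-g_{f'}|(z,z')\le\frac B2\{|f-f'|(z)+|f-f'|(z')\}$, so the $g_f$ have covers of radius $B\epsilon$ and size $\mathcal N$.

Let $\widehat D$ minimize $n^{-1}\sum_ig_f(X_i)$ to within $\epsilon$ over a countable dense subset of $\mathcal F$. The unknown $D^*$ enters this criterion only through an additive constant, and the order of the samples is irrelevant. Since $g_{D^*}=0$, Lemma 9 gives the bound. ∎

If $\mathcal G_V$ pseudo-shatters $v$ points, the two alternating sign patterns give two functions whose difference alternates in sign on these points. That difference has at most $2V+1$ linear pieces, so $v\le2V+2$. By Lemma 10(a), we may take $\epsilon=V/n$ and $\log\mathcal N\le CV\log(n/V)$. This proves the upper bounds in Theorems 3(a) and 4.

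### A.3 Proof of Theorem 3

*Lower bound.* Let $f$ interpolate linearly between $(0,0)$, $(1/3,a)$, $(2/3,-1/2)$ and $(1,0)$. We have $\int e^f<1$ at $a=0$ and, by Jensen's inequality, $\int e^f>1$ at $a=1/2$. Fix $a\in(0,1/2)$ with $\int e^f=1$. Put $\kappa=(\int f^2)^{1/2}$ and $\rho_t=(1-t)e^f+t$. Each $\rho_t$ is a density with values in $[e^{-1/2},e^{1/2}]$, and $(e^f-1)^2/\rho_t\le1$.

Set
$$J=\lfloor V/4\rfloor,\qquad u=n/J,\qquad r=\Big\lceil\max\big\{\sqrt{uK},\ 8u\delta^2/\log u\big\}\Big\rceil.$$
Use the sparse prior with $\pi=\pi_0$ on $m=Jr$ equal cells $B_j$ of $[0,1]$, and rescale the argument in each cell to $[0,1]$. On an active cell, let $P$ and $Q$ have densities $1$ and $e^f$. On a cell of level $t$, let both have density $\rho_t$. Every resulting pair lies in $\mathcal P_V^\circ$.

Let $f_j$ be the copy of $f$ on $B_j$, and define
$$\Phi_j(g)=\frac m\kappa\int_{B_j}gf_j,\qquad L_j=\Phi_j(\widehat D-D^*)^2.$$
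The Cauchy–Schwarz inequality gives $\|\widehat D-D^*\|_P^2\ge(2m)^{-1}\sum_jL_j$. The value $\Phi_j(D^*)$ is $\kappa$ if cell $j$ is active and $0$ otherwise.

Fix $j$ and $\omega$. Let $\nu_{t,k}$ be the density of $S_k$ when cell $j$ has level $t$. When the cell is active, $S_k$ has density $\nu_{\alpha_k,k}$. Theorem 2 therefore applies to $T=\Phi_j(\widehat D)$ with
$$I=n/m=u/r,\qquad1+\chi=e^{u\delta^2/r}\le u^{1/8}.$$

We claim that $I(K+\chi)\le2r$. Since $uK\le r^2$, this is clear if $K\ge u^{1/8}$. Otherwise $\delta\ge u^{-1/8}$, so $r\ge8u^{3/4}/\log u\ge u^{5/8}$ and $u\chi\le r^2$, which again gives the claim.

Now (1) and (2) give $EL_j\ge\kappa^2/(24r)$. The Bayes risk is thus at least $\kappa^2/(48r)$, which proves (a). This argument does not use invariance under reordering.

*Upper bound in (b).* It remains to attain $\sqrt{V/(nK)}$. We construct a histogram that uses all $K+1$ samples. Take $m=\lceil\sqrt{nKV}\rceil$ equal cells and $R=\lceil\log(n/V)\rceil$. The condition on $K$ ensures that $8R^4m\le n$.

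For a cell $B$, the numbers $b_k=mQ_k(B)\in[1/2,2]$ are affine in $k$. Put $\bar D=\log(b_0/b_K)$ on $B$. This value lies in the range of $D^*$ on $B$. The oscillations of $D^*$ over the cells are at most $2$ and sum to at most $2(V+1)$. Hence
$$\|\bar D-D^*\|_P^2\le8(V+1)/m.\tag{3}$$

Let $\Pi_i$ be the Chebyshev polynomial of degree $i$ for $[1/2,2]$. Taking logarithms in $\frac54+\frac34\cos x=\frac98|1+e^{\mathrm ix}/3|^2$ gives
$$\log b=c_0+\sum_{i\ge1}c_i\Pi_i(b),\qquad|c_i|\le2\cdot3^{-i}.$$

Every polynomial $g$ of degree at most $i$ satisfies
$$|g(0)-g(K)|^2\le\frac{128i^2}K\sum_{k=0}^Kg(k)^2.$$
This is immediate if $K\le8i^2$. Otherwise, Lemma 10(b) shows that $|g|\ge\frac12\max_{[0,K]}|g|$ on an interval of length $K/(4i^2)$, which contains at least $K/(8i^2)$ integers. By the Riesz representation theorem, there are therefore weights $w_{i,k}$ with
$$\sum_kw_{i,k}^2\le128i^2/K,\qquad\sum_kw_{i,k}g(k)=g(0)-g(K)\quad\text{for all such }g.$$

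Let $N_k$ count the points of $S_k$ in $B$, and let $\widehat\Pi_i(N_k)$ be the unbiased estimator of $\Pi_i(b_k)$. By Lemma 10(b), the $l$th derivative of $\Pi_i$ is at most $(4i^2/3)^l$ in absolute value on $[1/2,2]$. For $i\le R$, Lemma 10(d) then gives
$$\operatorname{Var}\widehat\Pi_i(N_k)\le\sum_{l\ge1}(4i^4m/n)^l\le8i^4m/n.$$

On $B$, define
$$\widehat D=\sum_{k=0}^K\sum_{i=1}^Rc_iw_{i,k}\widehat\Pi_i(N_k).$$
This is a sum of bounded functions of single samples, so it is a telescoping estimator. Since $\Pi_i(b_k)$ has degree at most $i$ in $k$, its mean is $\bar D+O(3^{-R})$. By independence across $k$ and Minkowski's inequality over $i$, its standard deviation is at most $C\sum_i3^{-i}i^3\sqrt{m/(nK)}$. Together with (3), the risk is at most
$$C\{V/m+m/(nK)+9^{-R}\}\le C\sqrt{V/(nK)}.\qquad∎$$

### A.4 Proof of the lower bound in Theorem 4

For nonnegative integers $a,b$, let $\mathbb P_{a,b}$ be the law of independent variables $X_0,\dots,X_K$, where $X_k$ is the sum of independent $\mathrm{Bin}(a,1-\alpha_k)$ and $\mathrm{Bin}(b,\alpha_k)$ variables. These will be the counts of one atom along the chain. Note that $X_0=a$ and $X_K=b$.

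**Lemma 8** *There are universal constants $\gamma_0,\ell_0,C_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\ell\ge\ell_0$, $K\le e^{\ell/2}$ and $N=\ell/\gamma$. Call an integer pair $\beta=(s,s')$ balanced if $N\le s'\le s\le8N$ and $s-s'\le1$. Suppose that $T=\sum_{k<K}T_k(X_k,X_{k+1})$ satisfies $E_\beta T^2\le\rho^2$ for every balanced $\beta$. Then*
$$\mathbb P_{a,b}\big(|T|\le e^{C_0\ell}\rho\big)\ge1/2\qquad\text{for all integers }N\le b\le a\le8N.$$

**Proof** We have $N\le\ell K^2\le e^{2\ell}$. Say that $x$ is *likely for $\beta$ at $k$* if $\mathbb P_\beta(X_k=x)\ge\lambda$. Here $\lambda=e^{-C\ell}$, with a universal $C$ large enough for Steps 2 and 3.

***Step 1: approximate telescoping.*** For balanced $\beta$, put
$$h_k^\beta(x)=E_\beta\Big[\sum_{j<k}T_j\ \Big|\ X_k=x\Big].$$
By independence,
$$E_\beta[T\mid X_k=x,X_{k+1}=y]-E_\beta[T\mid X_{k+1}=y]=h_k^\beta(x)+T_k(x,y)-h_{k+1}^\beta(y).$$
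Every event $F$ of positive probability satisfies $|E_\beta[T\mid F]|\le\rho/\sqrt{\mathbb P_\beta(F)}$. So if $x$ is likely at $k$ and $y$ is likely at $k+1$,
$$|T_k(x,y)-h_{k+1}^\beta(y)+h_k^\beta(x)|\le\eta:=2\rho/\lambda.\tag{4}$$
Also $h_0^\beta=0$ and $|h_K^\beta(s')|=|E_\beta T|\le\eta$.

***Step 2: likely values.*** Put $v_k=\alpha_k(1-\alpha_k)$, and call $k$ *interior* if $v_k\ge\gamma$. Since $\delta\le\sqrt{\gamma_0}$ is small, the interior indices form a nonempty interval $k_1,\dots,k_2$. We have $\alpha_k\le2\gamma$ for $k<k_1$, and $1-\alpha_k\le2\gamma$ for $k>k_2$. For interior $k$, put $\sigma_k=N\sqrt{\gamma v_k}$, so that $\sigma_k\ge\ell$ and $\sigma_k^2=Nv_k\ell$.

Under any $\mathbb P_{s,s'}$ we can write
$$X_k=o+U-U'.\tag{5}$$
Here $o=s$ if $\alpha_k\le1/2$, and $o=s'$ otherwise. The variables $U,U'$ are independent binomials with success probability $t_k=\min(\alpha_k,1-\alpha_k)$, and with $s$ and $s'$ trials in some order. For balanced $(s,s')$, this gives two facts.

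(i) *At a non-interior index, $o$ is likely.* Indeed, $U=U'=0$ has probability at least $(1-2\gamma)^{16N}\ge e^{-64\ell}$.

(ii) *At an interior index, every integer $x$ with $|x-s|\le50\sigma_k$ is likely.* To see this, give $U,U'$ the values $\lfloor st_k\rfloor$ and $\lfloor st_k\rfloor+|x-o|$ in the appropriate order. Both values are feasible for small $\gamma_0$, because $\sigma_k\le N\sqrt\gamma$. Both are within $53\sigma_k$ of the corresponding means. By Lemma 10(c), each has probability at least $(64N+1)^{-1/2}e^{-53^2\ell}$.

***Step 3: a balanced pair for each link.*** Fix $a,b$, and let $\mu_k=(1-\alpha_k)a+\alpha_kb$. Define nonincreasing integers
$$s_k=\begin{cases}a,&k<k_1,\\ \lfloor\mu_k\rfloor,&k_1\le k<k_2,\\ b,&k\ge k_2,\end{cases}$$
and put $\beta_k=(s_k,s_k)$. Then $s_{k-1}\ne s_k$ only at interior $k$.

Direct expansion gives $\theta_k\le2\min(v_k,v_{k+1})+\delta_k$. Together with $\delta_k^2\le\gamma\theta_k$, this yields $\delta_{k-1},\delta_k\le\gamma+\sqrt{2\gamma v_k}$. At an interior index, therefore, $8N\max(\delta_{k-1},\delta_k)\le20\sigma_k$. Using also $\alpha_{k_1-1}\le2\gamma$ and $1-\alpha_{k_2+1}\le2\gamma$, we obtain
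$$|s_{k-1}-\mu_k|,\ |s_k-\mu_k|\le36\sigma_k\qquad\text{for interior }k.$$

We claim that, with $\mathbb P_{a,b}$-probability at least $1/2$, both of the following hold.

(A) At every interior $k$, the value $X_k$ is likely for all balanced pairs with entries in $[s_k,s_{k-1}]$.

(B) At every $k<k_1$, it is likely for $(a,a)$. At every $k>k_2$, it is likely for $(b,b)$.

At an interior index, $\operatorname{Var}X_k\le16\sigma_k^2/\ell$. Bernstein's inequality gives $|X_k-\mu_k|\le8\sigma_k$ except with probability $2e^{-\ell}$. Fact (ii) then gives (A) at that index.

At any other index, use (5) under $\mathbb P_{a,b}$. Both binomials have mean at most $16\ell$. By Chernoff's bound, each exceeds $30\ell$ with probability at most $e^{-\ell}$. Each also has probability at most $e^{-\ell}$ of taking a value whose mass is below $e^{-\ell}/(8N+1)$. Changing the number of trials within $[N,8N]$ multiplies the mass of a value $x\le30\ell\le N/2$ by at least
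$$\Big(\frac{N-x}{8N}\Big)^x(1-2\gamma)^{8N}\ge16^{-30\ell}e^{-32\ell}.$$
Hence $X_k$ is likely for $(o,o)$, except with probability $4e^{-\ell}$. The total failure probability is at most $4(K+1)e^{-\ell}\le1/2$, which proves the claim.

***Step 4: changing one observation at a time.*** Fix a path $(x_0,\dots,x_K)$ satisfying (A) and (B). Take an interior $k$ and an integer $s$ with $s_k<s\le s_{k-1}$.

On the indices $0,\dots,k$, every entry of $(s,\dots,s,x_k)$ is likely for both $(s,s)$ and $(s,s-1)$, by (i), (ii) and (A). Summing (4) along this sequence for each of the two pairs gives
$$|h_k^{(s,s)}(x_k)-h_k^{(s,s-1)}(x_k)|\le2K\eta.$$

On the indices $k,\dots,K$, every entry of $(x_k,s-1,\dots,s-1)$ is likely for both $(s,s-1)$ and $(s-1,s-1)$. Summing (4) and using the bound on $h_K$ gives
$$|h_k^{(s,s-1)}(x_k)-h_k^{(s-1,s-1)}(x_k)|\le2K\eta.$$

Adding over $s$, we obtain
$$|h_k^{\beta_{k-1}}(x_k)-h_k^{\beta_k}(x_k)|\le4K\eta\,(s_{k-1}-s_k).\tag{6}$$
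This also holds trivially at non-interior $k$ with $1\le k<K$.

By (A) and (B), both $x_k$ and $x_{k+1}$ are likely for $\beta_k$. Apply (4) to link $k$ with $\beta=\beta_k$, sum over $k$, and use (6). The result is
$$|T(x_0,\dots,x_K)|\le\{K+1+4K(a-b)\}\eta\le e^{C_0\ell}\rho.\qquad∎$$

**Proof of the lower bound.** Any estimator on the recycled chain is a randomized function of the original $2n$ observations. So if $\gamma>\gamma_0$, the proof of Theorem 3(a) with $K=1$ suffices. Assume from now on that $\gamma\le\gamma_0$.

*The prior.* Put $C_1=2C_0+5$ and
$$\ell=\frac{\log(n/V)}{C_1+5},\quad N=\frac\ell\gamma,\quad J=\lfloor V/4\rfloor-1,\quad r=\lceil e^{C_1\ell}\rceil,\quad m=Jr,\quad\tau=\frac{8Nm}n.$$
The assumptions of the theorem make $\ell$ as large a constant as needed and give $K\le e^{\ell/2}$. Then $N\le e^{2\ell}$ and $\tau N\le16e^{-\ell}$.

Choose any distinct points $z_0,\dots,z_m\in(0,1)$. Use the sparse prior on $z_1,\dots,z_m$, with $\pi$ uniform on the integers in $[N,8N]$, and assign masses as follows.

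- An active point has mass $4N/n$ under $Q$ and $2N/n$ under $P$.
- A point of level $s$ has mass $s/n$ under both.
- The point $z_0$ receives the remaining masses, each at least $1-\tau$.

The log-ratio is bounded by $1$ and is nonzero at no more than $J+1$ atoms. Using narrow trapezoids, we extend it to a member of $\mathcal G_V$ that is constant near each atom.

*Reduction to one atom.* Fix $j\ge1$ and $\omega$. Merge $z_j$ and $z_0$ into one symbol $\bullet$, and call an index $i$ *special* if $(Z_{q,i},Z_{p,i})$ becomes $(\bullet,\bullet)$. Let $H$ consist of the merged original data and the switches at all non-special indices. The law of $H$ does not depend on the state of $j$. By Markov's inequality, with probability at least $1/2$ the number $n'$ of special indices satisfies $n-n'\le4\tau n$. Condition on such an $H$.

Let $a$ and $b$ count the special indices with $Z_{q,i}=z_j$ and with $Z_{p,i}=z_j$, respectively. They are independent binomials with means $nQ(\{z_j\})+O(\tau N)$ and $nP(\{z_j\})+O(\tau N)$.

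Let $F$ be the event that $z_j$ occurs at no non-special index and never twice at one index. Given any counts $a,b\le8N$, it fails with probability at most
$$(n-n')\frac{16N}n+\frac{ab}{n'}\le C\tau N\le\frac14.$$

Let $X_k$ be the number of copies of $z_j$ in $S_k$. Given $H$, $F$ and $(a,b)$, the vector $(X_k)$ has law $\mathbb P_{a,b}$. On $F$, the unordered sample $S_k$ is determined by $H$ and $X_k$. Therefore
$$T:=\widehat D(z_j)=\sum_kT_k(X_k,X_{k+1})\quad\text{on }F,$$
where the $T_k$ depend on $H$ but not on $a$, $b$ or the state of $j$.

*The risk at this atom.* Put $L_j=\{\widehat D(z_j)-D^*(z_j)\}^2$, and suppose that
$$E(L_j\mid H,\omega,\ j\text{ inactive})\le1/r.\tag{7}$$
Let $(s,s')$ be balanced. Level $s$ has prior probability at least $1/(8N)$. At that level, Lemma 10(c) shows that $F\cap\{(a,b)=(s,s')\}$ has probability at least $c/N$. Hence $E_{s,s'}T^2\le\rho^2:=CN^2/r$. By the choice of $C_1$, we have $e^{C_0\ell}\rho\le Ce^{-\ell/2}\le1/3$.

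When $j$ is active, Chebyshev's inequality shows that $F\cap\{N\le b\le a\le8N\}$ has probability at least $1/2$. By Lemma 8, $|T|\le1/3$ with probability at least $1/4$. Since $D^*(z_j)=\log2$, assumption (7) implies $E(L_j\mid H,\omega,\ j\text{ active})\ge1/36$.

Whether or not (7) holds, the bracket in (2), conditional on $H$, is thus at least $1/36$. Averaging over $H$ gives $EL_j\ge c/r$. Each $z_j$ has $P$-mass at least $N/n$, so the Bayes risk is at least
$$m\cdot\frac Nn\cdot\frac cr=\frac{cJ\ell}{n\gamma}\asymp\frac{V\log(n/V)}{n\gamma}.\qquad∎$$

### A.5 Proof of Proposition 5

(a) For $\gamma>\gamma_0$, the preceding proof already uses densities. Otherwise, choose its $m+1\le n$ atoms from the set in the definition of stability, and take a pair at which the risk is at least the Bayes risk.

Convolve both distributions with the uniform law on $[-\epsilon,\epsilon]$. For small $\epsilon$, the log-ratio is still $D^*$, because $D^*$ is constant near each atom. Couple the data and an independent evaluation point so that they converge to their atomic versions as $\epsilon\to0$. By stability and Fatou's lemma, the lower limit of the risks is at least the atomic risk.

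(b) For $K<12$, use Lemma 7. Otherwise take $k=\lceil K/4\rceil$, so that $1/4\le\alpha_k<\alpha_{k+1}\le5/12$. Let $Y_i$ indicate that $Z_{k,i}$ also belongs to $S_{k+1}$. For atomless distributions, $Y_i$ almost surely indicates that $\xi_{k,i}=\xi_{k+1,i}$. Hence
$$\tilde\xi_i=\frac{1-\alpha_{k+1}-Y_i}{1-2\alpha_{k+1}}$$
satisfies $|\tilde\xi_i|\le6$ and $E(\tilde\xi_i\mid\xi_{k,i},Z_{k,i})=\xi_{k,i}$.

Repeat the proof of Lemma 7 with $X_i=(Z_{k,i},\tilde\xi_i)$ and
$$g_f(z,x)=\frac{x\,a_f(z)}{\alpha_k}+\frac{(1-x)\,b_f(z)}{1-\alpha_k}.$$
Its expectation is again $\|e^f-e^{D^*}\|_P^2$. The conditions of Lemma 9 now hold with a universal $B$. ∎

### A.6 Proof of Theorem 6

*Lower bound.* Put $\epsilon^2=\min\{1/4,\ \log d/(3n\delta^2)\}$. Define a function $\phi$ and univariate densities $\rho_t$ as follows.

- In Model (M), $\phi(x)=2x-1$ and $\rho_t=1+(1-t)\epsilon\phi$.
- In Model (C), $\phi(x)=x^2-1$ and $\rho_t$ is the density of $N(0,1+(1-t)\epsilon)$.

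In both cases, direct calculation gives
$$\int\frac{(\partial_t\rho_t)^2}{\rho_t}\le\epsilon^2,\qquad\int\frac{\rho_s^2}{\rho_t}\le e^{\epsilon^2(s-t)^2},$$
$$\int\phi\rho_1=0,\qquad\int\frac{\phi^2\rho_1^2}{\rho_t}\le3,\qquad\kappa:=\int\phi\rho_1\log\frac{\rho_0}{\rho_1}\ge\frac\epsilon3.$$
For Gaussians with variance ratio $x$, the second integral equals $\{1-(x-1)^2\}^{-1/2}$, and $\kappa=\epsilon/(1+\epsilon)$.

Use the sparse prior on the coordinates, with $J=1$, $r=d$ and $\pi=\pi_0$. Let $P=\otimes_jp_j$ and $Q=\otimes_jq_j$. An active coordinate has $(q_j,p_j)=(\rho_0,\rho_1)$, and a coordinate of level $t$ has $p_j=q_j=\rho_t$. In both models, $Q_k$ is then a product measure. Its active marginal is $\rho_{\alpha_k}$, and its inactive marginals are those of $P$.

The functions $u_j(z)=\phi(z_j)\rho_1(z_j)/p_j(z_j)$ are orthogonal in $L^2(P)$, with squared norms at most $3$. Put $L_j=\{\int(\widehat D-D^*)u_j\,dP\}^2$. Bessel's inequality gives $\sum_jL_j\le3\|\widehat D-D^*\|_P^2$.

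Given $\omega$, the signed measure $u_j\,dP$ does not depend on the state of $j$. The integral $\int D^*u_j\,dP$ equals $\kappa$ if $j$ is active and $0$ otherwise. So (1) applies to $T=\int\widehat Du_j\,dP$, with
$$I=n\epsilon^2\le K^2\log d,\qquad1+\chi=e^{n\epsilon^2\delta^2}\le d^{1/3}.$$
Since $K\le d^{1/4}$, we have $I(K+\chi)\le Cd$. Then (1) and (2) give $EL_j\ge c\epsilon^2/d$. Summing over $j$ proves the lower bound.

*Upper bound.* The estimator $0$ has bounded risk, so assume that $\log d\le n\delta^2$. In Model (M), apply Lemma 7 with a sup-norm cover of radius $1/n$ and size at most $d(n+1)$.

In Model (C), compute the coordinatewise second moments of the two samples of a longest link, and extrapolate them linearly to $\alpha=0$ and $\alpha=1$. By Bernstein's inequality, the largest error $\eta$ satisfies $E\eta^2\le C\log d/(n\delta^2)$.

Project the estimated variance vectors onto the model in the maximum norm, and output the corresponding log-ratio. It differs from $D^*$ by a quadratic in at most two coordinates, with coefficients $O(\eta)$. Its squared error is therefore $O(\eta^2)$. These quadratics are uniformly square integrable, so clipping at a sufficiently high level preserves the bound. ∎

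## Appendix B. Supporting lemmas

**Lemma 9** *Let $X_1,\dots,X_n$ be i.i.d., and write $\mathbb M$ and $\mathbb M_n$ for population and empirical means. Let $\mathcal G$ be a countable class such that $|g|\le B$ and $\mathbb Mg^2\le B\,\mathbb Mg$ for all $g\in\mathcal G$. Suppose that $\mathcal G$ always has an empirical $L^1$ cover of radius $B\epsilon$ and size at most $\mathcal N$. If a random $\hat g\in\mathcal G$ satisfies $\mathbb M_n\hat g\le B\epsilon$, then*
$$E\,\mathbb M\hat g\le B(10\epsilon+14n^{-1}\log\mathcal N).$$

**Proof** Scale so that $B=1$, and put $\varphi(x)=2x-x^2/2$. The assumptions give
$$\mathbb M\hat g\le2\epsilon+2(\mathbb M-\mathbb M_n)\hat g-\mathbb M\hat g^2=2\epsilon+(\mathbb M-\mathbb M_n)\varphi(\hat g)-\tfrac12(\mathbb M+\mathbb M_n)\hat g^2.$$
Symmetrizing with an independent copy of the sample and random signs $\varepsilon_i$ yields
$$E\,\mathbb M\hat g\le2\epsilon+\frac2nE\sup_gY_g,\qquad Y_g=\sum_i\big\{\varepsilon_i\varphi(g(X_i))-\tfrac12g(X_i)^2\big\}.$$
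Each summand is $4$-Lipschitz in $g(X_i)\in[-1,1]$, so passing to the cover costs at most $4n\epsilon$. Since $|\varphi(x)|\le\frac52|x|$ on $[-1,1]$, we have $E_\varepsilon e^{Y_g/7}\le1$. The expected maximum over the cover is therefore at most $7\log\mathcal N$. ∎

**Lemma 10** *The following classical facts hold.*

*(a) A class of $[-1,1]$-valued functions with pseudo-dimension $v$ has, for every probability measure $\mu$ and $0<\epsilon\le1$, an $L^1(\mu)$ cover of radius $\epsilon$ and size at most $e(v+1)(4e/\epsilon)^v$.*

*(b) A polynomial $g$ of degree at most $i$ on an interval of length $L$ satisfies $\|g'\|_\infty\le2i^2\|g\|_\infty/L$.*

*(c) For $0<t<1$ and integers $0\le x\le s$ with $s\ge1$,*
$$\mathbb P\{\mathrm{Bin}(s,t)=x\}\ge(8x+1)^{-1/2}\exp\Big\{-\frac{(x-st)^2}{st(1-t)}\Big\}.$$

*(d) If $X\sim\mathrm{Bin}(n,t)$ and $g$ is a polynomial of degree at most $n$, then $g(t)$ has an unbiased estimator $\hat g(X)$ with $\operatorname{Var}\hat g(X)\le\sum_{l\ge1}(t/n)^lg^{(l)}(t)^2$.*

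**Proof** Part (a) is due to Haussler (1995), and (b) is A. A. Markov's inequality. Part (c) follows from Lemma 17.5.1 of Cover and Thomas (2006) and the bound $\mathrm{KL}\le\chi^2$.

For (d), factorial moments provide $\hat g$. Expand it in products of the $n$ centered Bernoulli variables. Taking expectations at another success probability shows that each product of order $l$ has coefficient $g^{(l)}(t)/\{l!\binom nl\}$. Orthogonality then gives
$$\operatorname{Var}\hat g(X)=\sum_{l=1}^n\frac{\{t(1-t)\}^lg^{(l)}(t)^2}{(l!)^2\binom nl}.$$
Finally, $(l!)^2\binom nl=\prod_{i=1}^li(n-i+1)\ge n^l$. ∎
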